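# Synchronous Powers of Interval Markov Decision Processes: Spurious Distributions Simulate Counter Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous product of interval MDPs defined by Hashemi, Hermanns and Turrini multiplies interval bounds, and therefore admits spurious distributions. We study their effect on $k$ non-communicating copies of one component, for the property that some copy reaches a goal. For a fixed horizon, we determine the exact exponential rate in $k$ of the probability of missing the goal. For an unbounded horizon and each rational $\theta\in(0,1)$, we prove it undecidable whether all powers reach the goal with probability at least $\theta$. This holds even for interval Markov chains that meet the threshold themselves, have arbitrarily narrow intervals, and are bisimilar to an ordinary Markov chain. With unrestricted intervals, reachability with positive probability is undecidable too. For almost-sure reachability we give a spectral criterion, assuming primitivity and a condition on lower bounds.

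**Keywords:** Interval MDP, Synchronous Product, Parameterised Verification, Undecidability

## 1. Introduction

*Replication* is a basic way to build a large system, and *independence* is what makes it useful. If one component misses its goal with probability at most $p$, then $k$ independent copies all miss it with probability at most $p^k$. A guarantee established for one copy thus holds for any number of them.

In *interval Markov decision processes* (IMDPs), transition probabilities are only known to lie in intervals. Hashemi, Hermanns and Turrini [1] compose IMDPs by unfolding them into probabilistic automata, taking the synchronous product, and folding the result back into intervals. Folding introduces *spurious* distributions, which are not mixtures of products of the components' distributions. We ask what these do when many copies are composed: **which reachability guarantees of a component survive in all of its synchronous powers?**

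The spurious distributions turn out to give nature a budget of entropy. It is renewed at every step and shared by all copies, so the uncertainty of one copy can be spent on steering another. We derive three consequences.

- For a fixed horizon, the exponential rate of missing the goal is obtained by optimising a recursion on a single copy (Theorem 1).
- Consider an interval Markov chain that reaches the goal almost surely, whose matrix of upper bounds on non-goal states is primitive, and in which some non-goal state has no positive lower bound. All its powers reach the goal almost surely exactly when that matrix has spectral radius at most one (Proposition 1).
- The shared budget suffices to simulate counter machines. For a given machine and $\varepsilon>0$, we construct an interval Markov chain with arbitrarily narrow intervals that is bisimilar to a Markov chain. If the machine runs forever, every power misses the goal with probability at most $\varepsilon$. If it halts, this probability tends to one (Theorem 2). Hence there is no decision procedure and no computable cutoff.

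**Related work.** Multiplying bounds is also how the PRISM language composes interval models [2]. Examples of spurious distributions, and tighter relaxations, are given in [2, 3]. Mertens, Quatmann and Katoen [4] examine this composition in the context of assume-guarantee reasoning, and Wang et al. [5] avoid it by keeping the agents' uncertainty sets separate. We know of no earlier analysis of the product as the number of components grows.

Parameterised verification is undecidable in general [6]. However, for identical non-communicating MDPs under a common controller, almost-sure synchronisation of every population is decidable [7] and EXPTIME-complete [8]. Our copies have neither communication nor a controller, and the question is trivial for their exact product.

The reduction passes through loops with convex constraints. Related reachability problems for linear systems are studied in [9]. Placing machine configurations on a strictly convex curve, so that mixtures cannot imitate them, is an idea used by Monniaux [10]. Nested Hölder bounds and their dual description by conditional entropies appear in work on partition functions [11]. We also use the method of types [12] and Parry's chain of maximal entropy [13].

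**Organization of the paper.** Section 2 fixes notation and describes the powers explicitly. Section 3 treats bounded and almost-sure reachability. Section 4 proves undecidability, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Interval Markov Decision Processes

An IMDP $\mathfrak I$ has a finite state set $S$, an initial state $\bar s$, finitely many actions, a labelling by atomic propositions, and rational intervals $I(s,a,t)\subseteq[0,1]$. A distribution $\mu$ is *feasible* at $s$ if, for some enabled action $a$, we have $\mu(t)\in I(s,a,t)$ for all $t$. Every state has a feasible distribution. As in [1], scheduler and nature cooperate and choose anew at each step.

An *interval Markov chain* (IMC) has one action. It is *$\eta$-narrow* if each of its intervals $[a,b]$ satisfies $b\le(1+\eta)a$. A *bisimulation* is a label-preserving equivalence under which related states can achieve the same distributions over classes, using convex combinations of feasible distributions.

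The *tight bounds* $l(s,t)$ and $u(s,t)$ are the minimum and maximum of $\mu(t)$ over the distributions feasible at $s$. We extend them additively to sets of successors and put $L(s)=l(s,S)$.

Let $S_0$ be the set of states not labelled $\mathit{goal}$; we always assume $\bar s\in S_0$. We write $\mathrm{miss}_T(\mathfrak I)$ for the maximal probability of staying in $S_0$ for $T$ steps, and $\mathrm{miss}(\mathfrak I)$ for that of staying there forever. Thus $\mathfrak I$ satisfies $\mathsf P_{\ge\theta}[\Diamond\mathit{goal}]$ exactly when $\mathrm{miss}(\mathfrak I)\le1-\theta$.

**Lemma 1.** *In an IMC, the maximal probability of moving from $s$ into a set $Y$ is $\min\{u(s,Y),\,1-l(s,S\setminus Y)\}$. This is at least $(1-L(s))\min\{1,u(s,Y)\}$.*

*Proof.* The masses of $Y$ and of its complement can be any two numbers that sum to one and lie between their respective summed bounds. The second claim follows from $l(s,S\setminus Y)\le L(s)$. ∎

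### 2.2. Synchronous Powers

The *unfolding* $\mathtt{UF}(\mathfrak I)$ is the probabilistic automaton whose transitions are the extreme feasible distributions of the actions. The product of two such automata takes products of transitions and unions of labels. The *folding* $\mathtt F$ turns an automaton into the IMC with the smallest intervals containing all its transitions. Following [1, Definition 10],
$$\mathfrak I_1\otimes\mathfrak I_2=\mathtt F(\mathtt{UF}(\mathfrak I_1)\otimes\mathtt{UF}(\mathfrak I_2)).$$
We put $\mathfrak I^{\otimes1}=\mathtt F(\mathtt{UF}(\mathfrak I))$ and $\mathfrak I^{\otimes(k+1)}=\mathfrak I^{\otimes k}\otimes\mathfrak I$.

A state of a power is labelled $\mathit{goal}$ when some copy is. In the *exact* product of $k$ copies of $\mathtt{UF}(\mathfrak I)$, without folding, the maximal probability of missing the goal is $\mathrm{miss}(\mathfrak I)^k$, by induction on the horizon.

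**Lemma 2.** *The tight bounds of $\mathfrak I_1\otimes\dots\otimes\mathfrak I_k$ are $l(x,y)=\prod_j l_j(x_j,y_j)$ and $u(x,y)=\prod_j u_j(x_j,y_j)$.*

*Proof.* For two factors, these are the minimum and maximum of $\mu_1(y_1)\mu_2(y_2)$ over pairs of extreme distributions. The products attaining them remain feasible after folding, so the bounds are tight. The claim follows by induction. ∎

**Example 1.** Let $\mathfrak J$ move to two unlabelled absorbing states, each with interval $[0,1]$. Let $\mathfrak C$ move to the goal or to an unlabelled absorbing state, each with probability $1/2$. In $\mathfrak J\otimes\mathfrak C$ all four successors have interval $[0,1/2]$, so the goal can be missed surely.

Yet $\mathfrak J$ is bisimilar to a single absorbing state, whose product with $\mathfrak C$ misses the goal with probability $1/2$. The congruence claim of [1, Theorem 2] therefore fails as stated. We do not use it. ◆

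### 2.3. Counting Successors

We call the copies *tokens*. The *count vector* of $x\in S^k$ records the number of tokens in each state.

We use the following bounds [12, Section 11.1]. If $q$ is a distribution on $n$ letters and $kq$ is integral, then the number of words with letter counts $kq$ lies between $(k+1)^{-n}e^{kH(q)}$ and $e^{kH(q)}$. Here $H$ denotes entropy.

For a random pair $(X,X')$ in $S_0\times S_0$ with law $f$ and $u(X,X')>0$, define its *surplus*
$$h(f)=H(X'\mid X)+\mathbb E\ln u(X,X').$$
This is a continuous concave function of $f$.

**Lemma 3.** *Suppose $kf$ is integral. Let $x$ have as count vector $k$ times the law of $X$. Let $Y$ consist of the states whose count vector is $k$ times the law of $X'$. Then $u(x,Y)\ge(k+1)^{-|S|^2}e^{kh(f)}$.*

*Proof.* Consider the successors in which exactly $kf(s,t)$ tokens move from $s$ to $t$, for all $s,t$. They lie in $Y$, and each has upper bound $e^{k\mathbb E\ln u(X,X')}$. Applying the counting bound to the tokens in each state $s$ shows that there are at least $(k+1)^{-|S|^2}e^{kH(X'\mid X)}$ of them. ∎

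## 3. Bounded and Almost-Sure Reachability

For a bounded horizon, the powers can be analysed on a single copy. Given $\lambda\in(0,1]^T$, define functions on $S_0$ by $\varphi_T=1$ and
$$\varphi_{t-1}(s)=\Big(\sum_{s'\in S_0}u(s,s')\,\varphi_t(s')^{1/\lambda_t}\Big)^{\lambda_t},$$
and put $\Phi_\lambda(\mathfrak I)=\varphi_0(\bar s)$.

**Theorem 1.** *For all IMDPs and all $\lambda\in(0,1]^T$,*
$$\mathrm{miss}_T(\mathfrak I_1\otimes\dots\otimes\mathfrak I_k)\le\prod_j\Phi_\lambda(\mathfrak I_j).$$
*For powers, this compositional bound has the exact exponential rate:*
$$\lim_{k\to\infty}\mathrm{miss}_T(\mathfrak I^{\otimes k})^{1/k}=\inf_\lambda\Phi_\lambda(\mathfrak I).$$

*Proof.* Let $V_t(x)$ be the maximal probability of avoiding the goal from time $t$ to time $T$, starting in $x$. For a feasible $\mu$, Jensen's inequality gives
$$\sum_y\mu(y)V_t(y)\le\Big(\sum_y u(x,y)V_t(y)^{1/\lambda_t}\Big)^{\lambda_t}.$$
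By Lemma 2 and backward induction, $V_t(x)\le\prod_j\varphi^{(j)}_t(x_j)$ for goal-free $x$. This proves the first claim.

For the second, consider the paths of length $T$ from $\bar s$ in $S_0$ whose edges have $u>0$. If there are none, both sides vanish. Otherwise, for a distribution $\pi$ on these paths, let $h_t(\pi)$ be the surplus of its $t$-th step.

Gibbs' variational formula gives
$$\ln\varphi_{t-1}(s)=\max_q\big\{\lambda_t\big(H(q)+\mathbb E_q\ln u(s,\cdot)\big)+\mathbb E_q\ln\varphi_t\big\}.$$
Each $h_t$ depends only on the law of two consecutive states, so we may take $\pi$ to be Markovian. Backward induction then yields $\ln\Phi_\lambda=\max_\pi\sum_t\lambda_th_t(\pi)$. The right side is continuous on $[0,1]^T$, and the sum is concave in $\pi$ and linear in $\lambda$. By the minimax theorem,
$$\inf_\lambda\ln\Phi_\lambda=\max_\pi\sum_t\min\{0,h_t(\pi)\}.\tag{1}$$

Take a maximiser $\pi$, and distributions $\pi_k\to\pi$ with $k\pi_k$ integral. Let $Y_t$ consist of the states with the count vector that $k\pi_k$ prescribes at time $t$. Let $\delta$ be the least positive value of $1-L(s)$, or $1$ if there is none.

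Fix $x\in Y_{t-1}$. If all its tokens have $L(x_j)=1$, then $u(x,\cdot)$ is the only feasible distribution. Otherwise $L(x)\le1-\delta$ and Lemma 1 applies. In both cases $Y_t$ can be entered with probability at least $\delta\min\{1,u(x,Y_t)\}$. Lemma 3 gives
$$\mathrm{miss}_T(\mathfrak I^{\otimes k})\ge\delta^T(k+1)^{-T|S|^2}\exp\Big(k\sum_t\min\{0,h_t(\pi_k)\}\Big).$$
Taking $k$-th roots and using (1) completes the proof. ∎

Formula (1) describes the shared budget. Within a step, the surplus of some tokens pays for the deficit of others, but it cannot be saved for a later step. A stationary version of the argument gives a criterion for almost-sure reachability.

**Proposition 1.** *Let $\mathfrak I$ be an IMC with $\mathrm{miss}(\mathfrak I)=0$. Suppose that the restriction $U$ of $u$ to $S_0\times S_0$ is primitive, and that $L(s^*)=0$ for some $s^*\in S_0$. Then $\mathrm{miss}(\mathfrak I^{\otimes k})=0$ for all $k$ if and only if the spectral radius $\rho$ of $U$ is at most $1$.*

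*Proof.* Call a nonempty set $W\subseteq S_0^k$ *closed* if each of its states has a feasible distribution supported in $W$. By the theory of end components [14, Chapter 10], $\mathrm{miss}>0$ exactly when some closed set is reachable through $S_0^k$.

Suppose $\rho\le1$ and $W$ is closed. The restriction of $U^{\otimes k}$ to $W$ has row sums at least $1$, so its spectral radius is at least $1\ge\rho^k$. The matrix $U^{\otimes k}$ is irreducible, so every proper principal submatrix has spectral radius below $\rho^k$. Hence $W=S_0^k$. Closure at $(s,\dots,s)$ then gives $u(s,S_0)\ge1$ and $l(s,S\setminus S_0)=0$ for all $s\in S_0$. By Lemma 1, $\mathrm{miss}(\mathfrak I)=1$, a contradiction.

Suppose $\rho>1$, and let $v$ be the right Perron vector. The stationary chain with transition probabilities $U(s,t)v(t)/(\rho v(s))$ has surplus $\ln\rho>0$. Approximate the law of its step by a rational $f$ with the same support, equal marginals and $h(f)>0$.

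Take $k$ large with $kf$ integral, and let $W$ consist of the states whose count vector is $k$ times the marginal of $f$. For $x\in W$, Lemma 3 gives $u(x,W)\ge1$. Also $L(x)=0$, since some token is in $s^*$. So $W$ is closed by Lemma 1. It is reachable because $U$ is primitive and the upper bounds are tight. ∎

## 4. Undecidability for Synchronous Powers

We first translate a counter machine into a loop with entropy constraints. We then build an IMC whose powers execute that loop.

### 4.1. Entropy Loops

Fix a rational $\beta\in(1,2)$. For rational $\theta\in(0,1)$ and $a,b\ge0$, let
$$d_\theta(a,b)=a\log_\beta\frac{a}{\theta(a+b)}+b\log_\beta\frac{b}{(1-\theta)(a+b)},$$
where a summand with coefficient zero is zero. This function is nonnegative and positively homogeneous. For integers $a,b$, the counting bounds give
$$\frac{\beta^{-d_\theta(a,b)}}{(a+b+1)^2}\le\binom{a+b}{a}\theta^a(1-\theta)^b\le\beta^{-d_\theta(a,b)}.\tag{2}$$

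**Definition 1.** An *entropy loop* has nonnegative state variables $x$, including a distinguished *slack* $w$, and nonnegative auxiliary variables $y$. Its *initial condition* is a finite system of homogeneous rational linear inequalities in $x$. Its *step condition* on $(x,y,x')$ is a finite system of such inequalities and of *entropy constraints*
$$\textstyle\sum_j d_{\theta_j}(a_j,b_j)\le f,$$
where $a_j,b_j,f$ are rational linear forms required to be nonnegative.

A *strict terminating run* is a finite rational sequence $x_0,y_0,x_1,\dots,x_n$ that satisfies the initial and step conditions, with $w_0>0$, $x_n=0$, and all entropy constraints strict.

A *$\kappa$-run* is an infinite bounded sequence with $w_0\ge1$ that satisfies the initial and step conditions, except that each entropy constraint may be exceeded by $\kappa$.

### 4.2. From Counter Machines to Entropy Loops

A *two-counter machine* has control states $Q$, an initial state $q_0$, and counters $C_1,C_2$, initially zero. Each rule $\tau$ has a source state, a guard (true, $C_i=0$ or $C_i>0$), an update $\delta_\tau\in\{-1,0,1\}^2$, and a target state. There is one halting rule, $\mathrm{halt}$, which has no target. Exactly one rule is enabled in each configuration, and counters never become negative. Halting is undecidable [15].

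The difficulty is that all loop constraints are convex, so a zero test cannot be written as a disjunction. We therefore let the loop split its mass among the rules. An entropy account ensures that almost all the mass follows the correct rule.

**Lemma 4.** *Given a two-counter machine $M$ and a rational $\kappa>0$, one can compute an entropy loop that has a strict terminating run if $M$ halts, and has no $\kappa$-run otherwise.*

*Proof.* **Encoding.** Let $q_t$ and $\tau_t$ be the control state and rule of $M$ at time $t$. Encode the counters at that time by
$$z^t=4^{-t}(1,2^{-C_1},2^{-C_2})\in[0,1]^3,$$
with coordinates indexed by $0,1,2$. Put $\xi_\tau=\frac14(1,2^{-\delta_{\tau,1}},2^{-\delta_{\tau,2}})$ and $\xi_{\mathrm{halt}}=0$. All entries of these vectors are at most $1/2$, and $z^{t+1}=\xi_{\tau_t}z^t$ coordinatewise.

The guards $C_i=0$ and $C_i>0$ become $z_i=z_0$ and $2z_i\le z_0$. If $z$ satisfies a guard that is false at time $t$, then in the Euclidean norm
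$$|z-z^t|^2\ge16^{-t}/8.\tag{3}$$
Indeed, for the first guard $z_0^t-z_i^t\ge4^{-t}/2$, and for the second $2z_i^t-z_0^t=4^{-t}$.

**A strictly convex function.** Put
$$\nu=\Big(\frac1{1+\beta},\frac\beta{1+\beta}\Big),\qquad g=\frac{\beta-1}{\beta+1}.$$
For $z\in[0,1]$, let $p_z=(\nu_0+gz,\ \nu_1-gz)$ and $D(z)=d_{\nu_0}(p_z(0),p_z(1))$. Then $D(0)=0$, $D(1)=g$, and
$$D''(z)=\frac{g^2}{p_z(0)p_z(1)\ln\beta},\qquad \frac29\le p_z(0)p_z(1)\le\frac14.$$
Extend $D$ to $[0,1]^3$ by summing over the coordinates. Let $A_t$ be its affine tangent function at $z^t$, and put $c=2g^2/\ln\beta$. Then
$$c|z-z^t|^2\le D(z)-A_t(z)\le2c|z-z^t|^2.\tag{4}$$

For a rational scalar $\xi\in[0,1)$, let $P(i,j)=\xi[i=j]+(1-\xi)\nu_j$ for $i,j\in\{0,1\}$. We have $p_zP=p_{\xi z}$ and $\nu_iP(i,j)=\nu_jP(j,i)$. Hence, for scalar $z$,
$$\begin{aligned}D(z)-D(\xi z)&=\sum_{i,j}p_z(i)P(i,j)\log_\beta\frac{p_z(i)P(i,j)}{p_{\xi z}(j)P(j,i)}\\&=\sum_jd_{P(j,0)}\big(p_z(0)P(0,j),\ p_z(1)P(1,j)\big).\end{aligned}$$
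Since $mp_z$ is linear in $(m,mz)$, both $mD(z)$ and $m(D(z)-D(\xi z))$ are sums of terms $d_\theta$ of linear forms in $(m,mz)$. They may therefore appear in entropy constraints.

**The loop.** The state variables are masses $n_q$ for $q\in Q$, a vector $Z\in\mathbb R^3$, an account $e$, a clock $r$, and the slack $w$. The auxiliary variables are a mass $m_\tau$ and a vector $Z_\tau$ for each rule. Write $Z_\tau=m_\tau z_\tau$, with $z_\tau\in[0,1]^3$ arbitrary if $m_\tau=0$.

Choose an integer $B\ge16(1+\kappa)/c$. The initial condition is
$$n_q=0\ \ (q\ne q_0),\qquad Z=n_{q_0}(1,1,1),\qquad e=3gn_{q_0},\qquad r\ge Bw.$$
The step condition is as follows.

- **(S1)** Each $Z_\tau$ lies in $[0,m_\tau]^3$ and satisfies the guard of $\tau$. Moreover, $n_q=\sum_{\tau\text{ from }q}m_\tau$ and $Z=\sum_\tau Z_\tau$.
- **(S2)** $n'_q=\sum_{\tau\text{ to }q}m_\tau$, $\;Z'=\sum_\tau\xi_\tau Z_\tau$, $\;w'\le w$, and $r'\ge1000(r-m_{\mathrm{halt}})$.
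- **(S3)** $\sum_\tau m_\tau D(z_\tau)\le e+w$.
- **(S4)** $\sum_\tau m_\tau\big(D(z_\tau)-D(\xi_\tau z_\tau)\big)\le e-e'+w$.

**The halting case.** Suppose $\tau_T=\mathrm{halt}$. For $t\le T$, put mass $1$ on $q_t$ and on $\tau_t$, with $Z=Z_{\tau_t}=z^t$, and give the other states and rules mass $0$. Take $w_t=1000^{-T}/B$ and $r_t=1000^{t-T}$. Choose rationals $e_t\ge0$ with $|e_t-D(z^t)|<w_0/2$ and $e_0=3g$. Finally, set $x_{T+1}=0$. All conditions hold, and (S3) and (S4) are strict.

**The non-halting case.** Suppose that $M$ runs forever and that a $\kappa$-run exists. Put $\sigma=w_0+\kappa$, so that $w_t+\kappa\le\sigma$ throughout. Using the values of the variables at step $t$, define
$$\begin{aligned}G_t&=e_t+\sigma-\sum_\tau m_\tau A_t(z_\tau),&V_t&=\sum_\tau m_\tau|z_\tau-z^t|^2,\\N_t&=\sum_{q\ne q_t}n_q,&W_t&=\sum_{\tau\ne\tau_t}m_\tau.\end{aligned}$$
Because $A_t$ is affine, the sum in $G_t$ depends only on $\sum_qn_q$ and $Z$. In particular, $G_0=\sigma$ and $N_0=0$.

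By (S3) and (4), $cV_t\le G_t$. A rule other than $\tau_t$ either has the wrong source state or has a guard that is false at time $t$. So (3) gives
$$W_t\le N_t+8\cdot16^tV_t\le\Psi_t,\qquad\text{where }\Psi_t=N_t+8\cdot16^tG_t/c.\tag{5}$$
By (S2), $N_{t+1}\le W_t$.

Next we bound $G_{t+1}$. From (S4), $D\ge A_t$ and $D(0)=0$ we obtain
$$e_{t+1}\le G_t+\sum_{\tau\ne\mathrm{halt}}m_\tau D(\xi_\tau z_\tau).$$
By (S2), the sum subtracted in $G_{t+1}$ equals $\sum_{\tau\ne\mathrm{halt}}m_\tau A_{t+1}(\xi_\tau z_\tau)$. Hence (4) yields
$$G_{t+1}\le G_t+\sigma+2c\sum_{\tau\ne\mathrm{halt}}m_\tau|\xi_\tau z_\tau-z^{t+1}|^2.$$
Since $\xi_\tau z_\tau-z^{t+1}=\xi_\tau(z_\tau-z^t)+(\xi_\tau-\xi_{\tau_t})z^t$, we have
$$|\xi_\tau z_\tau-z^{t+1}|^2\le\tfrac12|z_\tau-z^t|^2+\tfrac32\,16^{-t}[\tau\ne\tau_t].$$
Therefore $G_{t+1}\le2G_t+\sigma+3c\,16^{-t}W_t$. Together with (5) and $\Psi_0=8\sigma/c$, this gives
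$$\Psi_{t+1}\le(1+32+384)\Psi_t+16^{t+1}\Psi_0.$$
By induction, $\Psi_t\le500^t\Psi_0$.

At step $t$ we thus have $m_{\mathrm{halt}}\le W_t\le500^t\Psi_0$. Also $r_0\ge Bw_0\ge2\Psi_0$, because $w_0\ge1$. The clock inequality in (S2) now gives $r_t\ge2\cdot500^t\Psi_0$ for all $t$. This contradicts boundedness. ∎

### 4.3. From Entropy Loops to Interval Markov Chains

We now represent each variable by a number of tokens. Nature can avoid the goal only by making these numbers follow the loop.

**Lemma 5.** *Given an entropy loop and a rational $\varepsilon\in(0,1)$, let $\kappa\ge\log_\beta(2/\varepsilon)$. One can compute IMCs $\mathfrak I$ and $\mathfrak I'$ with the following properties.*

1. *$\mathfrak I$ is bisimilar to a Markov chain, and each of its intervals $[a,b]$ satisfies $b\le a\beta/(2-\beta)$.*
2. *$\mathrm{miss}(\mathfrak I)\le\varepsilon$ and $\mathrm{miss}(\mathfrak I')\le\varepsilon$.*
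3. *If the loop has no $\kappa$-run, then all powers of $\mathfrak I$ and $\mathfrak I'$ have $\mathrm{miss}\le\varepsilon$.*
4. *If it has a strict terminating run, then $\mathrm{miss}(\mathfrak I^{\otimes k})\to1$, and $\mathrm{miss}(\mathfrak I'^{\otimes k})=1$ for all large $k$.*

*Proof.* By adding auxiliary variables and clearing denominators, we may assume that all $a_j,b_j,f$ are variables and that all linear constraints have integer coefficients.

**States.** There is a *register* for each variable of $x,y,x'$ and for two extra variables $v_1,v_2$. Each term $d_\theta(a,b)$, including the one in line 2 of the program below, has its own pair of *scratch* registers $\hat a,\hat b$. Two further registers are the *pool* and the *battery*. Let $R$ be the number of registers. The value of a register is the number of tokens in it.

The states are an initial state, absorbing states $\mathit{goal}$ and $\mathit{done}$, and triples consisting of a register, a program position and a bit. Only $\mathit{goal}$ is labelled. The position advances deterministically, and the bit never affects outgoing transitions.

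A token *idles* if it stays in its register with bit $0$. It *flickers with weight* $\omega\in(1,\beta]$ if it stays in its register and takes each of the two bits with interval $[1-\omega/2,\ \omega/2]$. These bounds are tight. Their upper sum is $\omega$ and their lower sum is $2-\omega<1$.

**Instructions.** Tokens not mentioned idle, and tokens that do not flicker receive bit $0$.

- **guess$(X,Y)$.** Each token in a register of $X$ moves to a uniformly random element of $Y$. Battery tokens flicker with weight $\beta$.
- **check$(\Lambda\ge0)$**, for an integer linear form $\Lambda$ in the registers, takes $N$ identical steps. A token whose register has coefficient $i>0$ flickers with weight $\alpha^i$. One with coefficient $i<0$ idles with probability $\alpha^i$, and otherwise moves to $\mathit{goal}$. An equality is checked as two inequalities.
- **toss$(\sum_jd_{\theta_j}(a_j,b_j)\le f)$.** Each token in $\hat a_j$ or $\hat b_j$ moves to $\hat a_j$ with probability $\theta_j$, and otherwise to $\hat b_j$. In the same step, the tokens in $f$ flicker with weight $\beta$. Checks of $\hat a_j=a_j$ and $\hat b_j=b_j$ follow.
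- **shift.** The tokens of $x$ move to the pool, and those of $x'$ move to the corresponding registers of $x$.

**Program.**

1. Move from the initial state to the pool with probability $\gamma$, and otherwise to the battery.
2. Guess from the pool into all registers except the battery. Check the initial condition, $v_2=N_0v_1$, and that $Kv_1$ is at least the sum of all registers. Toss $d_{1/2}(v_2,v_2)\le w$.
3. Repeat forever, with $X$ the set of registers other than the battery and those of $x$: guess$(X,X\cup\{\mathit{done}\})$; check each linear step constraint; toss each entropy constraint; shift.

The constants are chosen in this order:

- an integer $N_0>4/\varepsilon^2$;
- a rational $\gamma\in(0,1/2)$ with $\beta^{1-2\gamma}\ge R^{2\gamma}$;
- an integer $K\ge8(1+3N_0)/\gamma$;
- a rational $\alpha>1$ with $\alpha^i\le\beta$ for all coefficients $i$ in checks;
- an integer $N$ with $\alpha^{-N}\le\varepsilon/2$.

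This defines $\mathfrak I$. Forgetting the bit gives a bisimulation with the Markov chain in which flickering is replaced by idling. Property 1 follows.

To obtain $\mathfrak I'$, set all lower bounds to $0$. Give every transition to $\mathit{goal}$, from any state, the interval $[0,1]$, and do the same for the two transitions of line 1. After line 1, the tight upper bounds for goal-free successors are the same in $\mathfrak I$ and $\mathfrak I'$.

**Upper masses.** Lemma 2 gives two facts about the powers. In a step of a check, the goal-free successors have total upper bound $\alpha^\Lambda$, and they leave all register values unchanged. In the first step of a toss, the goal-free successors with correct scratch values have total upper bound
$$\Omega=\beta^f\prod_j\binom{a_j+b_j}{a_j}\theta_j^{a_j}(1-\theta_j)^{b_j},$$
provided that each scratch pair holds $a_j+b_j$ tokens. Otherwise their total upper bound is $0$.

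**Properties 2 and 3.** This argument applies to both chains. Call a check *violated* if $\Lambda<0$ when it starts. Call a toss *violated* if $\Omega<\varepsilon/2$ when it starts.

Whatever nature does, a violated check is passed without reaching the goal with probability at most $\alpha^{-N}\le\varepsilon/2$. In a violated toss, the scratch values come out correct with probability below $\varepsilon/2$, and otherwise one of its checks is violated. Conditioning on the first violation, the probability of meeting a violation and still missing the goal is at most $\varepsilon$.

So if the $k$-th power has $\mathrm{miss}>\varepsilon$, it has an infinite goal-free path with no violation. During line 2 of this path all $k\ge1$ tokens are in registers. Hence $v_1\ge1$ and $v_2\ge N_0$. In particular $k>1$, which proves Property 2.

If $w=0$, the toss in line 2 has
$$\Omega=\binom{2v_2}{v_2}4^{-v_2}\le v_2^{-1/2}<\varepsilon/2.$$
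Thus $w_0\ge1$. At every later toss, $\Omega\ge\varepsilon/2$ and (2) imply $\sum_jd_{\theta_j}(a_j,b_j)\le f+\kappa$. All linear constraints hold, and all values are at most $k$. The register values therefore form a $\kappa$-run, which proves Property 3.

**Property 4 for $\mathfrak I$.** Fix a strict terminating run and let $k\to\infty$. With probability tending to one, line 1 puts between $\gamma k/2$ and $2\gamma k$ tokens in the pool. Call these tokens *workers*.

Multiply the run by an integer of order $k$, chosen so that the result is integral and each step uses at most $\gamma k/4$ tokens, including scratch. In line 2, take $v_1=\lceil k/K\rceil$ and $v_2=N_0v_1$. These two registers and their scratch pair use at most $\gamma k/4$ further tokens. There are thus enough workers, and the unused ones are kept in the pool.

Nature now aims to follow the scaled run. Shifts are deterministic. In every other step, the set $Y$ of intended successors has $u(\cdot,Y)\ge1$:

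- For a guess, fix one assignment of workers giving the desired values, with $\hat a_j=a_j$ and $\hat b_j=b_j$, and allow all battery bits. The upper mass is at least $R^{-2\gamma k}\beta^{(1-2\gamma)k}\ge1$.
- For a check, it is $\alpha^\Lambda\ge1$.
- For a toss, homogeneity and strictness make $f-\sum_jd_{\theta_j}(a_j,b_j)$ positive and of order $k$. This includes line 2, where $d_{1/2}(v_2,v_2)=0<w$. By (2), $\Omega\ge1$ for large $k$.

It remains to control the lower bounds. Every nonempty variable or scratch register holds a number of tokens of order $k$, and so does the battery. Hence that many tokens flicker in each guess and in the first step of each toss. The same holds in a check, unless all registers with a positive coefficient are empty. In that case $\Lambda\ge0$ forces those with a negative coefficient to be empty too, and the step is deterministic.

So each of these steps is deterministic or has $L\le(2-\alpha)^{c'k}$ for a constant $c'>0$. By Lemma 1, nature enters $Y$ with probability at least $1-(2-\alpha)^{c'k}$.

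After a number of steps independent of $k$, we reach $x=0$. One more guess sends all workers to $\mathit{done}$, with the same bound on its success. Only battery tokens then remain, and they never reach $\mathit{goal}$ in line 3. Hence $\mathrm{miss}(\mathfrak I^{\otimes k})\to1$.

**Property 4 for $\mathfrak I'$.** Nature can select $\lceil\gamma k\rceil$ workers surely in line 1. Whenever $Y\subseteq S_0^k$ has $u(x,Y)\ge1$, some token $x_j$ has $u(x_j,S_0)\ge1$. In $\mathfrak I'$, all tight lower bounds of such a token vanish, so $L(x)=0$. By Lemma 1, nature enters $Y$ surely.

This applies to all the steps above. Once the workers are done, it applies forever with $Y=S_0^k$. ∎

### 4.4. The Undecidability Theorem

Lemmas 4 and 5 together give the main result.

**Theorem 2.** *Given a two-counter machine $M$ and rationals $\varepsilon,\eta\in(0,1)$, one can compute an $\eta$-narrow IMC $\mathfrak I$, bisimilar to a Markov chain and with $\mathrm{miss}(\mathfrak I)\le\varepsilon$, such that:*

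- *if $M$ does not halt, then $\mathrm{miss}(\mathfrak I^{\otimes k})\le\varepsilon$ for all $k\ge1$;*
- *if $M$ halts, then $\mathrm{miss}(\mathfrak I^{\otimes k})\to1$.*

*If narrowness and bisimilarity to a Markov chain are dropped, the second conclusion can be strengthened to $\mathrm{miss}(\mathfrak I^{\otimes k})=1$ for all large $k$.*

*Proof.* Take $\beta=(2+2\eta)/(2+\eta)$, so that $\beta/(2-\beta)=1+\eta$. Choose a rational $\kappa\ge\log_\beta(2/\varepsilon)$, and apply Lemma 5 to the loop given by Lemma 4. ∎

**Corollary 1.** *Fix rationals $\theta,\eta\in(0,1)$. Deciding whether all powers of an IMC satisfy $\mathsf P_{\ge\theta}[\Diamond\mathit{goal}]$ is $\Pi^0_1$-complete. It remains so for $\eta$-narrow IMCs that satisfy the formula and are bisimilar to a Markov chain. For unrestricted IMCs, the problem for $\mathsf P_{>0}[\Diamond\mathit{goal}]$ is also $\Pi^0_1$-complete. In neither case does a computable function of the IMC bound the least violating $k$, when one exists.*

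*Proof.* Each individual power can be checked by linear programming on its unfolding, which gives membership in $\Pi^0_1$. Hardness follows from Theorem 2 with $\varepsilon=1-\theta$, using its last sentence for $\mathsf P_{>0}$. A computable bound on $k$ would make the problem decidable. ∎

For narrow IMCs, the restriction $0<\theta<1$ is necessary. All possible transitions of their powers have positive lower bounds. Reachability with positive probability and with probability one therefore depend only on the transition graph, and each holds in a power exactly when it holds in one copy.

## 5. Concluding Remarks

We have studied how the spurious distributions of the synchronous product accumulate under replication. Over a bounded horizon, their exponential effect is given exactly by a recursion on one component. Over an unbounded horizon, they can carry out arbitrary computations, even when the component's uncertainty is arbitrarily small and invisible to bisimulation. In the instances of Theorem 2, the exact product misses the goal with probability at most $\varepsilon^k$ whether or not the machine halts, so the undecidability is caused entirely by folding.

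We have not settled almost-sure reachability in all powers for IMCs that are neither narrow nor covered by Proposition 1.
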